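\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\ind}{\mathbb{I}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Exact Learning Error of Decentralized Learning\\ under Label Poisoning Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under label poisoning attacks, a fraction $\delta$ of the agents in a network train on corrupted labels but execute the prescribed algorithm. Peng, Li, Vlaski and Ling showed that the weighted mean aggregator then has learning error $O(\delta^2A^2)$ on any connected network, where $A$ bounds the disturbance of the poisoned gradients. This is order-optimal when $A$ is comparable to the data heterogeneity $\xi$. We determine the optimal learning error for all $A$ and $\xi$, including its constant. For every connected network and every $\delta<\frac12$, the minimax error of the worst regular agent is
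$\min\{\delta A,\frac{\delta}{1-2\delta}\xi,\xi\}^2$.
The last term corresponds to training alone and is redundant for $\delta\le\frac13$. The first two are attained simultaneously by the weighted mean with one added local rule: an agent stops using its own gradients once their cumulative squared norm exceeds a budget. The rule needs a bound on $\xi$, but no extra communication and no condition on the locations of the poisoned agents. It also works with stochastic gradients. There the leading term of the sample complexity has a linear speedup in the number of agents, even if a constant fraction of them is poisoned.
\end{abstract}

\section{Introduction}

Decentralized learning lets $W$ agents train a model by exchanging messages with their neighbors. Since nobody inspects the local data, some agents may hold corrupted labels. Such agents compute and communicate correctly, but their gradients pull the network toward a wrong model. The part of the squared gradient norm that further training cannot remove is called the learning error.

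Peng, Li, Vlaski and Ling \cite{peng2026} compared two defenses in this setting. The weighted mean aggregator has learning error $O(\delta^2A^2)$ on every connected network. Here $\delta$ is the fraction of poisoned agents and $A$ bounds the disturbance of their gradients. The best robust aggregator in their analysis has error $O(\delta_{\max}^2\xi^2)$, where $\xi$ bounds the heterogeneity and $\delta_{\max}$ is the largest poisoned fraction in the neighborhood of a regular agent. The first bound deteriorates as the attack becomes stronger. The second needs the regular agents to be well connected among themselves, and $\delta_{\max}$ can be of constant order when $\delta=1/W$. Neither reaches $\delta^2\min\{A^2,\xi^2\}$ in general, and the stochastic case was left open in \cite{peng2026}.

We show that one method has the advantages of both defenses, and that its learning error cannot be improved when $\delta\le\frac13$. Our contributions are as follows.

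\textbf{C1)} We equip the weighted mean with a local gradient budget. On every connected network with $\delta<\frac12$, its learning error is at most $\min\{\delta A,\frac{\delta}{1-2\delta}\xi\}^2$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:det}). This improves the bound $4\delta^2A^2$ obtained in the proof of \cite[Theorem~2]{peng2026}, with the same communication and the same order of convergence in the number of iterations. We allow $A=\infty$ and do not need Lipschitz gradients at the poisoned agents.

\textbf{C2)} We prove a lower bound for all algorithms on all networks, and obtain the exact minimax learning error for every $\delta<\frac12$ (Theorems~\ref{thm:lower} and~\ref{thm:minimax}). In particular, for $0<\delta\le\frac13$ the plain weighted mean is optimal if and only if $A\le\xi/(1-2\delta)$.

\textbf{C3)} We reach the same learning error with stochastic gradients of variance $\sigma^2$. To bring the gradient norm within a small $\epsilon$ of this level, each agent needs $O(L\Delta\sigma^2/(W\epsilon^4)+L\Delta/\epsilon^2)$ samples, where $L$ is the smoothness constant and $\Delta$ is the initial gap (Corollary~\ref{cor:sto}). This is the order required without attacks.

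\subsection{Related Works}

The closest works are \cite{peng2026} and its server-based predecessor \cite{peng2025}. The latter proves a lower bound $\Omega(\delta^2\min\{A^2,\xi^2\})$ for identity-invariant algorithms. It also shows that the contraction constant of a robust aggregator is at least $\min\{\frac{\delta}{1-2\delta},1\}$. Our lower bound sharpens these two-instance arguments, and our upper bounds show that the resulting constants are attained. One could also relay all $W$ gradients to every agent and run a server-based aggregator. With FABA, the analysis of \cite{peng2025} would give the error $O(\delta^2\xi^2/(1-3\delta)^2)$. That approach needs $\delta<\frac13$, makes every agent collect $W$ vectors per iteration, and does not give the optimal constant.

Robust decentralized aggregators such as clipped gossip \cite{he2022} and IOS \cite{wu2023} are built for Byzantine agents, which send arbitrary messages. Their guarantees therefore depend on the contamination of neighborhoods. For agents that obey the protocol, Yu and Kar \cite{yu2022} already observed that limiting the local gradients before ordinary averaging gives robustness on any connected network. They use clipping and allow arbitrary corrupted gradients, but assume convex regular costs with a common minimizer and a strongly convex sum. Gossip algorithms for robust mean estimation are studied in \cite{vanelst2025}.

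With a server, the Byzantine learning error under mean-square heterogeneity is known up to constants \cite{karimireddy2022,allouah2023}; see \cite{ruan2026,gaucher2026} for recent extensions and \cite{farhadkhani2024} for arbitrary data poisoning. The nonconvex sample complexity in \cite{shi2025} contains a term of order at least $\delta L\Delta\sigma^2/\epsilon^4$, which does not decrease with $W$. That term is shown there to be necessary for a class of methods based on robust aggregators. For identically distributed data, filtering on cumulative statistics gives a factor $\delta^2+1/W$ in the leading term \cite{alistarh2018,allenzhu2021}. Our leading term has the factor $1/W$ alone. This is consistent with \cite{shi2025}, because label poisoning is a weaker attack and our method lies outside that class.

Dropping a participant when its cumulative squared gradient norm exhausts a budget is the individual filter of Feldman and Zrnic \cite{feldman2021}, who used it for differential privacy. Judging workers by their whole history is an idea of \cite{alistarh2018,allenzhu2021}. Our contribution is the analysis of such a filter as a defense: it never removes a regular agent, it tolerates noisy gradients, and it yields the optimal constant.

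\subsection{A Motivating Example}

Place $11$ agents on a line, with scalar costs $\frac12(x-y_w)^2$. The five agents on the left have label $y_w=-1$, and the five on the right have label $y_w=1$. The middle agent is poisoned and has label $110$. The average regular cost has gradient $x$, so $\delta=\frac1{11}$, $\xi=1$ and $A=110$.

With the weighted mean and a small step size, all models approach $10$, and the squared gradient is $100$. A robust aggregator in the sense of \cite[Definition~1]{peng2026} returns the common value of its regular inputs whenever they coincide. The two halves of the line then never influence each other, and they converge to $-1$ and $1$. Their average is the minimizer, but no regular agent holds it, and each has squared gradient $1$. For the method of this paper, Corollary~\ref{cor:det} gives consensus and a learning error of at most $\frac1{81}$. This leads to the question that we answer:
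\begin{center}
\textit{\textbf{What is the smallest learning error that can be guaranteed on a given network?}}
\end{center}

\section{Problem Formulation}

The agents form a set $\cW$ of size $W$ and communicate over a connected undirected graph. An unknown subset $\cR$ of size $R\ge1$ is regular. The other $P=W-R$ agents form the poisoned set $\cP$, and $\delta\triangleq P/W$. Agent $w$ has a differentiable cost $f_w:\R^D\to\R$, which for $w\in\cP$ is computed from corrupted labels. The problem is
\begin{align}\label{eq:problem}
\min_{x\in\R^D} f(x)\triangleq\frac1R\sum_{w\in\cR}f_w(x).
\end{align}
As in \cite{peng2026,peng2025}, every agent, poisoned or not, executes the prescribed algorithm. Our method relies on this and is not a defense against Byzantine agents.

Let $x_w^k$ be the model of agent $w$ at iteration $k$. We measure the error of the worst regular agent,
\begin{align}\label{eq:err}
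\Err_K\triangleq\max_{w\in\cR}\frac1K\sum_{k=0}^{K-1}\|\nabla f(x_w^k)\|^2 .
\end{align}
In \cite{peng2026} the gradient is evaluated at $\bar x^k\triangleq\frac1R\sum_{w\in\cR}x_w^k$, and consensus is proved separately. For smooth $f$, the two measures give the same learning error whenever the consensus error vanishes. Without consensus, $\bar x^k$ may be unavailable to the agents, as in the example above. Theorem~\ref{thm:upper} bounds both measures.

Let $E$ be a nonnegative doubly stochastic matrix supported on the edges and self-loops of the graph. Let $J\triangleq\frac1W\bm1\bm1^\top$, and suppose that $\lambda\triangleq\|E-J\|<1$. The Metropolis--Hastings weights have these properties on every connected graph. The network enters our bounds only through
\begin{align}\label{eq:chi}
\chi\triangleq\max_{w\in\cW}\sum_{t\ge1}\sum_{v\in\cW}\big|(E^t-J)_{wv}\big|
\le\frac{\min\{\sqrt W\lambda,\ 1+\ln W\}}{1-\lambda}.
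\end{align}
The first estimate holds because the inner sum is at most $\sqrt W\lambda^t$. For the second, bound the inner sum by $2$ when $t\le\frac{\ln W}{2(1-\lambda)}$, and by $\sqrt W\lambda^t$ afterwards.

Algorithm~\ref{alg} gives each agent a budget $K\tau^2$, where $\tau>0$ is a threshold. The counter $s_w^k$ estimates the cumulative squared norm of the local gradients. We use the inner product of two independent stochastic gradients because it is unbiased for the squared norm. Agent $w$ is \emph{active} at iteration $k$ if $a_w^k=1$. An inactive agent ignores its own data but continues to average, so the mixing matrix never changes. With exact gradients the three samples coincide, and one evaluation suffices. If all $a_w^k$ equal $1$, we recover the weighted mean method of \cite{peng2026}.

\begin{algorithm}[t]
\caption{Weighted Mean with Gradient Budgets}\label{alg}
\textbf{Input:} $x_w^0=x^0$, $s_w^{-1}=0$, $a_w^{-1}=1$ for all $w\in\cW$; step size $\gamma$; threshold $\tau$; number of iterations $K$
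\begin{algorithmic}[1]
\For{$k=0,\dots,K-1$, at every agent $w\in\cW$}
\State Draw independent stochastic gradients $g_{w,1}^k,g_{w,2}^k,g_{w,3}^k$ of $f_w$ at $x_w^k$.
\State $s_w^k=s_w^{k-1}+\langle g_{w,1}^k,g_{w,2}^k\rangle$ and $a_w^k=a_w^{k-1}\,\ind\{s_w^k\le K\tau^2\}$.
\State Send $x_w^{k+\frac12}=x_w^k-\gamma\,a_w^k\,g_{w,3}^k$ to the neighbors.
\State $x_w^{k+1}=\sum_{v}E_{wv}\,x_v^{k+\frac12}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

We work under the following assumptions. All proofs are in the appendices.

\begin{assumption}[\textbf{Lower boundedness}]\label{as:lb}
$f^*\triangleq\inf_xf(x)$ is finite. We write $\Delta\triangleq f(x^0)-f^*$.
\end{assumption}

\begin{assumption}[\textbf{Smooth regular costs}]\label{as:smooth}
For every $w\in\cR$, $\nabla f_w$ is $L$-Lipschitz, where $L>0$.
\end{assumption}

\begin{assumption}[\textbf{Bounded heterogeneity}]\label{as:het}
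$\|\nabla f_w(x)-\nabla f(x)\|\le\xi$ for all $w\in\cR$ and $x\in\R^D$.
\end{assumption}

\begin{assumption}[\textbf{Disturbance}]\label{as:dist}
$\|\nabla f_w(x)-\nabla f(x)\|\le A$ for all $w\in\cP$ and $x\in\R^D$, where $A\in[0,\infty]$.
\end{assumption}

\begin{assumption}[\textbf{Bounded variance}]\label{as:var}
Given the past, the stochastic gradients drawn in an iteration are mutually independent. A sample $g$ drawn by $w\in\cW$ at $x$ satisfies, conditionally, $\Ex g=\nabla f_w(x)$ and $\Ex\|g-\nabla f_w(x)\|^2\le\sigma^2$.
\end{assumption}

The setting of \cite{peng2026} is the special case in which $\sigma=0$, $A<\infty$ and the poisoned gradients are also Lipschitz. A variance bound at all agents is assumed in \cite{peng2025} as well. An \emph{instance} consists of a regular set, costs, gradient oracles and an initial point satisfying Assumptions~\ref{as:lb}--\ref{as:var}. We set $\delta A=0$ when $\delta=0$. For $\delta<\frac12$ we write
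\begin{align}
\omega\triangleq1-2\delta,\qquad
\beta_\star\triangleq\min\Big\{\delta A,\ \frac{\delta\xi}{1-2\delta}\Big\}.
\end{align}

\subsection{Main Results}

The choice of $\tau$ comes from the following balance, in which all norms are root mean squares over time. The budget limits the gradients that a poisoned agent uses to $\tau$. While all regular agents are active, this keeps $\nabla f$ below about $\frac PR\tau$. The gradients of a regular agent are then below about $\xi+\frac PR\tau$. So no regular agent exhausts its budget if $\tau>\xi+\frac PR\tau$. At equality, $\frac PR\tau=\frac{\delta}{1-2\delta}\xi$. The proof turns this reasoning into an induction over the iterations.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:lb}--\ref{as:var} hold with $\delta<\frac12$. Fix $\epsilon>0$, $p\in(0,1)$ and a threshold $\tau$ such that
\begin{align}\label{eq:tau}
\tau\ge\xi+\beta+\epsilon,\qquad\text{where }\ \beta\triangleq\min\Big\{\delta A,\ \frac{\delta\tau}{1-\delta}\Big\}.
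\end{align}
Put $\nu\triangleq\chi(\tau+\sigma\sqrt{W/p})$. Reading a fraction with zero denominator as $+\infty$, suppose that
\begin{align}
0<\gamma L&\le\min\Big\{\frac\omega8,\ \frac{\sqrt\omega\,\epsilon}{16\nu},\ \frac{pW\epsilon(\beta+\epsilon)}{256\sigma^2}\Big\},\label{eq:gamma}\\
K&\ge\max\Big\{\frac{64\Delta}{\gamma\epsilon(\beta+\epsilon)},\ \frac{4096\,W\sigma^2}{p\epsilon^2}\Big(1+\frac{\sigma^2}{\tau^2}\Big)\Big\}.\label{eq:K}
\end{align}
Then Algorithm~\ref{alg} has the following properties with probability at least $1-p$, and always if the gradients are exact.
\begin{itemize}
\item[(i)] The consensus error satisfies $\max_{w\in\cW}\frac1K\sum_{k=0}^{K-1}\|x_w^k-\bar x^k\|^2\le16\gamma^2\nu^2$.
\item[(ii)] Both $\Err_K$ and $\frac1K\sum_{k=0}^{K-1}\|\nabla f(\bar x^k)\|^2$ are at most $(\beta+\epsilon)^2$.
\item[(iii)] All regular agents are active throughout. If also $\tau\ge A+\beta+\epsilon$, all agents are active throughout.
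\end{itemize}
\end{theorem}

The level $\beta$ depends neither on the graph nor on the positions of the poisoned agents. The regular agents may be disconnected from one another, and all neighbors of a regular agent may be poisoned. Replacing $\beta$ by $0$ in \eqref{eq:gamma} and \eqref{eq:K} only strengthens these conditions, so $A$ need not be known. Unlike the consensus bound of \cite{peng2026}, the bound in (i) is an average over time.

Our main choice of threshold is
\begin{align}\label{eq:taustar}
\tau=\frac{1-\delta}{1-2\delta}(\xi+\epsilon).
\end{align}
It satisfies $\tau=\xi+\epsilon+\frac{\delta\tau}{1-\delta}$ and $\frac{\delta\tau}{1-\delta}=\frac\delta\omega(\xi+\epsilon)$. Hence \eqref{eq:tau} holds, and
\begin{align}\label{eq:betastar}
\beta_\star\le\beta,\qquad\beta+\epsilon\le\beta_\star+\epsilon/\omega .
\end{align}
With exact gradients and the step size of \cite{peng2026}, this gives the following result.

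\begin{corollary}\label{cor:det}
Let $\delta<\frac12$, $\sigma=0$ and $\gamma=1/\sqrt K$. With the threshold \eqref{eq:taustar} and a suitable $\epsilon=\epsilon(K)$, the consensus error in (i) is $O(1/K)$ and
\begin{align}
\max\Big\{\Err_K,\ \frac1K\sum_{k=0}^{K-1}\|\nabla f(\bar x^k)\|^2\Big\}
\le\min\Big\{\delta^2A^2,\ \frac{\delta^2\xi^2}{(1-2\delta)^2}\Big\}+O\Big(\frac1{\sqrt K}\Big)
\end{align}
as $K\to\infty$ with the other parameters fixed.
\end{corollary}

For stochastic gradients we use minibatches and Chebyshev-accelerated mixing, as is standard without attacks \cite{scaman2017,lu2021}.

\begin{corollary}\label{cor:sto}
Let $\delta<\frac12$, $\epsilon>0$ and $p\in(0,1)$, and let $E$ be symmetric. With minibatches and several mixing rounds per iteration, Algorithm~\ref{alg} achieves $\Err_K\le(\beta_\star+\epsilon/\omega)^2$ with probability at least $1-p$. The number of stochastic gradients per agent and the number of communication rounds are, respectively,
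\begin{align}
O\Big(\Big(1+\frac{\sigma^2}{W\epsilon^2}\Big)\Big(\frac{L\Delta}{\epsilon^2}+W^3\Big)\Big)
\qquad\text{and}\qquad
O\Big(\frac{\ln(W(2+\xi/\epsilon))}{\sqrt{1-\lambda}}\Big(\frac{L\Delta}{\epsilon^2}+W^3\Big)\Big).
\end{align}
The hidden constants depend only on $p$ and on a positive lower bound for $\omega$.
\end{corollary}

When $\epsilon^2\le L\Delta/W^3$, the sample count is $O(\frac{L\Delta\sigma^2}{W\epsilon^4}+\frac{L\Delta}{\epsilon^2})$. This is the optimal order for finding an $\epsilon$-stationary point when no agent is poisoned \cite{arjevani2023,lu2021}.

\subsection{Lower Bounds of Learning Errors}

We compare Algorithm~\ref{alg} with all methods, whether or not they are based on aggregators.

\begin{definition}[\textbf{Minimax learning error}]\label{def:minimax}
An algorithm is a possibly randomized procedure in which the agents query their own oracles and exchange arbitrary messages along edges, finitely many times per iteration, and output models $x_w^k$. It may depend on the graph, the agents' indices, $x^0$, $K$ and $(\delta,L,\xi,A,\sigma)$, but it is not told $\cR$. A level $e$ is achievable if some algorithm satisfies $\Pr(\Err_K\le e)\ge\frac23$ on each instance, for all $K$ larger than a number that may depend on the instance. The minimax learning error $\Err^\star$ is the infimum of the achievable levels.
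\end{definition}

\begin{theorem}\label{thm:lower}
Let $P\ge1$ and $R\ge2$, and put
\begin{align}
m\triangleq\min\{P,R-1\},\qquad
\mu\triangleq\min\Big\{\frac{mA}{R+m},\ \frac{m\xi}{R-m},\ \xi\Big\}.
\end{align}
On every graph and in every dimension, there are two least-squares instances with exact gradients on which every algorithm runs identically. For every $K$ and every outcome of the algorithm's randomness, their errors satisfy $\Err_K^++\Err_K^-\ge2\mu^2$. In particular, $\Err^\star\ge\mu^2$.
\end{theorem}

\begin{theorem}\label{thm:minimax}
On every connected graph, for all $\delta<\frac12$, $\xi\ge0$, $A\in[0,\infty]$ and $\sigma\ge0$,
\begin{align}\label{eq:minimax}
\Err^\star=\min\Big\{\delta A,\ \frac{\delta\xi}{1-2\delta},\ \xi\Big\}^2 .
\end{align}
If $\delta\ge\frac12$ and $R\ge2$, then $\min\{A/3,\xi\}^2\le\Err^\star\le\min\{\delta A,\xi\}^2$.
\end{theorem}

For $\delta<\frac12$, Algorithm~\ref{alg} thus attains $\Err^\star$, with consensus, whenever $\delta\le\frac13$ or $\delta A\le\xi$. In the remaining case $\Err^\star=\xi^2$, and this value is attained by agents that train alone. Table~\ref{tab} compares the guarantees.

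\begin{table}[!h]
\centering
\caption{Learning errors under label poisoning attacks for $\delta<\frac12$.}\label{tab}
\begin{tabular}{lll}
\toprule
Method & Learning error & Network\\
\midrule
IOS \cite[Theorem~1]{peng2026} & $O(\delta_{\max}^2\xi^2)$ & well-connected regular agents, small $\delta_{\max}$\\
Weighted mean \cite[Theorem~2]{peng2026} & $\le4\delta^2A^2$ & connected\\
Algorithm~\ref{alg} (Theorem~\ref{thm:upper}) & $\le\min\{\delta A,\frac{\delta\xi}{1-2\delta}\}^2$ & connected\\
Best possible (Theorem~\ref{thm:minimax}) & $=\min\{\delta A,\frac{\delta\xi}{1-2\delta},\xi\}^2$ & connected\\
\bottomrule
\end{tabular}
\end{table}

The next proposition shows that a better analysis of the plain weighted mean could not give these results. It also shows that some prior information is needed.

\begin{proposition}\label{prop}
Let $0<\delta<\frac12$, $0<A<\infty$ and $\sigma=0$.
\begin{itemize}
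\item[(a)] Consider the weighted mean without budgets and with $\gamma=1/\sqrt K$. For every $\xi\ge0$, the supremum of $\limsup_K\Err_K$ over all instances equals $\delta^2A^2$.
\item[(b)] Suppose that an algorithm is told neither the heterogeneity nor the disturbance, and that $\Err_K\to0$ in probability whenever the regular costs are identical and the disturbance is finite. Then there is an instance with disturbance $A$ on which $\Pr(\Err_K\ge e)\to1$ for every $e<A^2$.
\end{itemize}
\end{proposition}

By (a) and \eqref{eq:minimax}, for $0<\delta\le\frac13$ the plain weighted mean is optimal exactly when $A\le\xi/(1-2\delta)$. Beyond that point it loses the factor $((1-2\delta)A/\xi)^2$, which is unbounded.

\begin{remark}
Algorithm~\ref{alg} uses a bound on $\xi$, which the plain weighted mean does not need. By (b), an algorithm that knows neither $\xi$ nor $A$ either has a positive error where the optimum is zero, or loses a factor of at least $\delta^{-2}$ on some instance. Knowledge of $\delta$ matters less. For every $\delta\le\frac13$, the threshold $\tau=2(\xi+\epsilon)$ satisfies \eqref{eq:tau} and gives $\beta\le\delta\min\{A,3(\xi+\epsilon)\}$.
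\end{remark}

\section{Conclusion}

When fewer than half of the agents have poisoned labels, the minimax learning error is given by \eqref{eq:minimax} on every connected network. For $\delta\le\frac13$, it is attained at all levels of heterogeneity and disturbance by the weighted mean with local gradient budgets. Our results are theoretical, and we report no experiments. We have not determined the exact constant for $\delta\ge\frac12$, nor the optimum under a consensus requirement when $\delta>\frac13$ and $\delta A>\xi$. It is also open whether the term $W^3$ in Corollary~\ref{cor:sto} can be reduced.

\appendices

\section{Proof of Theorem~\ref{thm:upper}}

For a sequence $y=(y^0,\dots,y^{K-1})$ of scalars or vectors, let
\[
\|y\|_K\triangleq\Big(\frac1K\sum_{k=0}^{K-1}\|y^k\|^2\Big)^{1/2}.
\]
This is a norm. It does not increase when the sequence is truncated or delayed and the missing entries are set to zero. Define
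\begin{gather*}
h_w^k\triangleq\nabla f_w(x_w^k),\qquad
Q_w^k\triangleq\sum_{j=0}^k\|h_w^j\|^2,\qquad
n_w^k\triangleq a_w^k(g_{w,3}^k-h_w^k),\\
z^k\triangleq\frac1W\sum_{w\in\cW}x_w^k,\qquad
G^k\triangleq\nabla f(z^k),\qquad
d^k\triangleq\frac1W\sum_{w\in\cW}a_w^kh_w^k,\qquad
n^k\triangleq\frac1W\sum_{w\in\cW}n_w^k .
\end{gather*}
Empty sums are zero. Since $\bm1^\top E=\bm1^\top$,
\begin{align}\label{eq:z}
z^{k+1}=z^k-\gamma(d^k+n^k).
\end{align}
Set $\eta\triangleq\epsilon/8$, $\Gamma\triangleq\beta+\epsilon/2$ and $c\triangleq2\gamma\nu$. By \eqref{eq:tau} and \eqref{eq:gamma},
\begin{align}\label{eq:Lc}
\eta\le\tau,\qquad Lc\le\sqrt\omega\,\epsilon/8\le\epsilon/8 .
\end{align}

Let $\cF_k$ be generated by the samples of iterations $0,\dots,k-1$. Then $h_w^k$, $Q_w^k$ and $G^k$ are $\cF_k$-measurable. The flags $a_w^k$ are determined by $\cF_k$ and the first two samples of each agent at iteration $k$. Given these, the vectors $n_w^k$, $w\in\cW$, are independent and centered, with second moments at most $\sigma^2$. Hence the $n_w^k$ are orthogonal in $L^2$ for distinct pairs $(w,k)$, and
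\begin{align}\label{eq:noise}
\Ex[n^k\mid\cF_k]=0,\qquad\Ex[\|n^k\|^2\mid\cF_k]\le\sigma^2/W .
\end{align}

We define four events $\Omega_1,\dots,\Omega_4$, each of probability at least $1-p/4$. They restrict only noise terms, so they always occur when the gradients are exact. The first lemma shows that the noisy counters enforce the budgets, although the gradients have no a priori bound.

\begin{lemma}\label{lem:budget}
On an event $\Omega_1$ of probability at least $1-p/4$, every $w\in\cW$ satisfies:
\begin{itemize}
\item[(a)] if $Q_w^k\le K(\tau-\eta)^2$, then $a_w^j=1$ for all $j\le k$;
\item[(b)] $\|a_wh_w\|_K\le\tau+\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $w$ and omit it from the notation. With $\zeta_i\triangleq g_i^k-h^k$, let
\[
\psi^k\triangleq\langle g_1^k,g_2^k\rangle-\|h^k\|^2
=\langle h^k,\zeta_1\rangle+\langle h^k,\zeta_2\rangle+\langle\zeta_1,\zeta_2\rangle .
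\]
Given $\cF_k$, the three terms are centered and uncorrelated. Therefore
\begin{align}\label{eq:psi}
\Ex[\psi^k\mid\cF_k]=0,\qquad\Ex[(\psi^k)^2\mid\cF_k]\le2\sigma^2\|h^k\|^2+\sigma^4 .
\end{align}
Put $U\triangleq K(\tau+\eta)^2$, $\ell\triangleq K\tau\eta$ and $V\triangleq2\sigma^2U+K\sigma^4$. The process $M^k\triangleq\sum_{j\le k}\ind\{Q^j\le U\}\psi^j$ is a martingale. Since $\sum_j\ind\{Q^j\le U\}\|h^j\|^2\le U$, we have $\Ex(M^{K-1})^2\le V$. Doob's maximal inequality gives
\begin{align}\label{eq:bad1}
\Pr\big(\max_k|M^k|>\ell\big)\le V/\ell^2 .
\end{align}

Let $T$ be the first $k\le K-1$ with $Q^k>U$, and let $T=K$ if there is none. On $\{T<K\}$, put $y\triangleq Q^T-U>0$. For $k<K$, the event $\{T=k\}$ and the value of $y$ on it are determined by $\cF_k$, and $\|h^k\|^2\le U+y$ there. On this event, Chebyshev's inequality and \eqref{eq:psi} give
\[
\Pr\big(\psi^k<-(\ell+y)\mid\cF_k\big)\le\frac{2\sigma^2(U+y)+\sigma^4}{(\ell+y)^2}\le\frac V{\ell^2},
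\]
where we used $\frac{U+y}{\ell+y}\le\frac U\ell$, which follows from $U\ge\ell$. Summing over the disjoint events $\{T=k\}$ yields
\begin{align}\label{eq:bad2}
\Pr\big(T<K,\ \psi^T<-(\ell+y)\big)\le V/\ell^2 .
\end{align}
By $U\le4K\tau^2$ and \eqref{eq:K},
\[
\frac{2V}{\ell^2}\le\frac{16\sigma^2}{K\eta^2}\Big(1+\frac{\sigma^2}{\tau^2}\Big)\le\frac p{4W}.
\]
Let $\Omega_1$ be the event that no agent suffers the event in \eqref{eq:bad1} or the event in \eqref{eq:bad2}. It has probability at least $1-p/4$. We now work on $\Omega_1$.

If $Q^k\le K(\tau-\eta)^2$, then for all $j\le k$,
\[
s^j=Q^j+M^j\le K(\tau-\eta)^2+K\tau\eta=K\tau^2-K\eta(\tau-\eta)\le K\tau^2 .
\]
This proves (a). If $T<K$, then
\[
s^T=Q^T+M^{T-1}+\psi^T\ge(U+y)-\ell-(\ell+y)=K\tau^2+K\eta^2>K\tau^2,
\]
so $a^k=0$ for all $k\ge T$. Whether or not $T<K$, it follows that $\sum_ka^k\|h^k\|^2\le Q^{T-1}\le U$. This proves (b).
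\end{proof}

\begin{lemma}\label{lem:cons}
There is an event $\Omega_2$ of probability at least $1-p/4$ such that, on $\Omega_1\cap\Omega_2$, $\|x_w-z\|_K\le c$ for all $w\in\cW$.
\end{lemma}

\begin{proof}
Unrolling the updates from the common initial point gives
\[
x_w^k-z^k=-\gamma\sum_{t=1}^k\sum_{v\in\cW}(E^t-J)_{wv}\,a_v^{k-t}h_v^{k-t}-\gamma N_w^k,
\qquad
N_w^k\triangleq\sum_{t=1}^k\sum_{v\in\cW}(E^t-J)_{wv}\,n_v^{k-t}.
\]
By orthogonality, $\Ex\|N_w^k\|^2\le\sigma^2\sum_{t,v}|(E^t-J)_{wv}|^2\le\sigma^2\chi^2$. By Markov's inequality, the event
\[
\Omega_2\triangleq\Big\{\sum_{w\in\cW}\|N_w\|_K^2\le4W\sigma^2\chi^2/p\Big\}
\]
has probability at least $1-p/4$. On $\Omega_1\cap\Omega_2$, the triangle inequality and Lemma~\ref{lem:budget}(b) give
\[
\|x_w-z\|_K\le\gamma\chi(\tau+\eta)+2\gamma\chi\sigma\sqrt{W/p}\le2\gamma\nu=c. \qedhere
\]
\end{proof}

Define the concave function $\Phi_k(y)\triangleq\langle G^k,y\rangle-\gamma L\|y\|^2$. Since $\nabla f$ is $L$-Lipschitz, \eqref{eq:z} and $\frac12\|d^k+n^k\|^2\le\|d^k\|^2+\|n^k\|^2$ imply
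\begin{align}\label{eq:descent}
f(z^{k+1})\le f(z^k)-\gamma\Phi_k(d^k)-\gamma\langle G^k,n^k\rangle+\gamma^2L\|n^k\|^2 .
\end{align}
To obtain the sharp constant, we need a lower bound on $\Phi_k(d^k)$ whose coefficient stays the same as poisoned agents become inactive.

\begin{lemma}\label{lem:descent}
On $\Omega_1\cap\Omega_2$, there are a constant $\kappa\in[\frac14,\frac12]$ and a scalar sequence $b$ with $\|b\|_K\le\beta+\epsilon/4$ such that
\[
\Phi_k(d^k)\ge\kappa\big(\|G^k\|^2-(b^k)^2\big)
\]
at every iteration $k$ at which all regular agents are active.
\end{lemma}

\begin{proof}
Since $\gamma L\le\frac12$, every $\theta\in(0,1]$ and $e\in\R^D$ satisfy
\begin{align}\label{eq:phi}
\Phi_k\big(\theta(G^k+e)\big)\ge\theta\Big(\langle G^k,G^k+e\rangle-\frac12\|G^k+e\|^2\Big)=\frac\theta2\big(\|G^k\|^2-\|e\|^2\big).
\end{align}

\emph{Case 1: $\beta=\frac{\delta\tau}{1-\delta}$.} For all $k$, define
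\[
e^k\triangleq\frac1R\sum_{w\in\cR}\big(h_w^k-\nabla f_w(z^k)\big)+\frac1R\sum_{w\in\cP}a_w^kh_w^k .
\]
By Assumption~\ref{as:smooth}, Lemmas~\ref{lem:budget}(b) and~\ref{lem:cons}, \eqref{eq:Lc} and $\frac PR=\frac\delta{1-\delta}<1$,
\[
\|e\|_K\le Lc+\frac PR(\tau+\eta)\le\beta+\frac\epsilon4 .
\]
When all regular agents are active, $d^k=(1-\delta)(G^k+e^k)$. The claim follows from \eqref{eq:phi} with $\kappa=\frac{1-\delta}2$ and $b^k=\|e^k\|$.

\emph{Case 2: $\beta=\delta A<\frac{\delta\tau}{1-\delta}$.} Here $P\ge1$ and $A<\infty$. For all $k$, define
\[
r^k\triangleq\frac1W\sum_{w\in\cR}\big(h_w^k-\nabla f_w(z^k)\big)+\frac1W\sum_{w\in\cP}a_w^k\big(\nabla f(x_w^k)-G^k\big),
\qquad
b^k\triangleq\delta A+\frac{2\|r^k\|}{\sqrt\omega}.
\]
Assumption~\ref{as:smooth} gives $\|r^k\|\le\frac LW\sum_{w\in\cW}\|x_w^k-z^k\|$. Thus $\|r\|_K\le Lc$, and $\|b\|_K\le\beta+\epsilon/4$ by \eqref{eq:Lc}.

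Fix an iteration $k$ at which all regular agents are active, and let $t\triangleq\frac1P\sum_{w\in\cP}a_w^k\in[0,1]$. By Assumption~\ref{as:dist},
\[
\frac1W\sum_{w\in\cP}a_w^k\big(h_w^k-\nabla f(x_w^k)\big)=te
\]
for some $e$ with $\|e\|\le\delta A$. Hence
\[
d^k=(1-\delta+t\delta)G^k+r^k+te=t\,(G^k+e+r^k)+(1-t)\big((1-\delta)G^k+r^k\big).
\]
By \eqref{eq:phi} with $\theta=1$, we have $\Phi_k(G^k+e+r^k)\ge\frac12(\|G^k\|^2-(b^k)^2)$. For the second point, use $1-\delta=\frac{1+\omega}2$, $\gamma L\le\frac\omega8$ and $\|G^k\|\|r^k\|\le\frac\omega4\|G^k\|^2+\frac1\omega\|r^k\|^2$ to obtain
\begin{align*}
\Phi_k\big((1-\delta)G^k+r^k\big)
&\ge\frac{1+\omega}2\|G^k\|^2-\|G^k\|\|r^k\|-\frac\omega4\big(\|G^k\|^2+\|r^k\|^2\big)\\
&\ge\frac12\|G^k\|^2-\frac2\omega\|r^k\|^2
\ \ge\ \frac12\big(\|G^k\|^2-(b^k)^2\big).
\end{align*}
Concavity of $\Phi_k$ gives the claim with $\kappa=\frac12$.
\end{proof}

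\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $S^k\triangleq\sum_{j\le k}\|G^j\|^2$ and $Y^k\triangleq\sum_{j\le k}\ind\{S^j\le K\Gamma^2\}\langle G^j,n^j\rangle$. By \eqref{eq:noise}, $Y$ is a martingale with $\Ex(Y^{K-1})^2\le K\Gamma^2\sigma^2/W$. Define
\[
\Omega_3\triangleq\Big\{\max_k|Y^k|\le\frac{K\epsilon\Gamma}{32}\Big\},\qquad
\Omega_4\triangleq\Big\{\|n\|_K^2\le\frac{4\sigma^2}{pW}\Big\}.
\]
By Doob's inequality and \eqref{eq:K}, $\Omega_3$ fails with probability at most $1024\sigma^2/(WK\epsilon^2)\le p/4$. By Markov's inequality and \eqref{eq:noise}, $\Omega_4$ fails with probability at most $p/4$. The rest of the proof is deterministic and takes place on $\Omega_1\cap\dots\cap\Omega_4$.

We show by induction that $S^k\le K\Gamma^2$ for $k=-1,0,\dots,K-1$. The case $k=-1$ is trivial. Let $k\ge0$ and suppose that $S^{k-1}\le K\Gamma^2$. For $w\in\cR$, Assumptions~\ref{as:smooth} and~\ref{as:het} give
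\begin{align}\label{eq:h}
\|h_w^j\|\le\xi+\|\nabla f(x_w^j)\|\le\xi+\|G^j\|+L\|x_w^j-z^j\| .
\end{align}
Apply the triangle inequality to these sequences, truncated to $j<k$. With Lemma~\ref{lem:cons}, \eqref{eq:Lc} and \eqref{eq:tau}, this yields
\begin{align}\label{eq:Q}
\sqrt{Q_w^{k-1}/K}\le\xi+\Gamma+Lc\le\xi+\beta+\frac{5\epsilon}8\le\tau-\eta .
\end{align}
By Lemma~\ref{lem:budget}(a), all regular agents are active at every iteration $j<k$. Moreover, $\sum_{j<k}\langle G^j,n^j\rangle=Y^{k-1}$ by the induction hypothesis. Summing \eqref{eq:descent} over $j<k$ and applying Lemma~\ref{lem:descent}, we get
\[
f(z^k)-f^*+\gamma\kappa S^{k-1}\le\Delta+\gamma\kappa K\|b\|_K^2+\gamma|Y^{k-1}|+\gamma^2LK\|n\|_K^2 .
\]
Smoothness gives $f^*\le f(z^k-G^k/L)\le f(z^k)-\|G^k\|^2/(2L)$. Since $\gamma\kappa\le1/(2L)$, the left-hand side above is at least $\gamma\kappa S^k$. Dividing by $\gamma\kappa K$ and using $\kappa\ge\frac14$, we obtain
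\[
\frac{S^k}K\le\Big(\beta+\frac\epsilon4\Big)^2+\frac{4\Delta}{\gamma K}+\frac{\epsilon\Gamma}8+\frac{16\gamma L\sigma^2}{pW}.
\]
By \eqref{eq:K} and \eqref{eq:gamma}, the second and fourth terms are each at most $\epsilon(\beta+\epsilon)/16\le\epsilon\Gamma/8$. Therefore
\[
\frac{S^k}K\le\Big(\beta+\frac\epsilon4\Big)^2+\frac{3\epsilon\Gamma}8=\beta^2+\frac78\beta\epsilon+\frac{\epsilon^2}4\le\Gamma^2 .
\]
This closes the induction and shows that $\|G\|_K\le\Gamma$.

By Lemma~\ref{lem:cons}, $\|x_w-z\|_K\le c$ for all $w$, and hence $\|\bar x-z\|_K\le c$. Thus $\|x_w-\bar x\|_K\le2c=4\gamma\nu$, which is (i). Both $\|\nabla f(x_w)\|_K$ and $\|\nabla f(\bar x)\|_K$ are at most $\Gamma+Lc\le\beta+\epsilon$, which is (ii). Finally, \eqref{eq:Q} now holds with $k=K$, so the regular agents are always active. For $w\in\cP$, \eqref{eq:h} holds with $A$ in place of $\xi$, and so does \eqref{eq:Q} if $\tau\ge A+\beta+\epsilon$. This proves (iii).
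\end{proof}

\section{Proofs of Corollaries~\ref{cor:det} and~\ref{cor:sto}}

\begin{proof}[Proof of Corollary~\ref{cor:det}]
For $\epsilon\le1$, the threshold \eqref{eq:taustar} gives $\nu\le\bar\nu\triangleq\chi(\xi+1)/\omega$. If $\beta_\star>0$, take $\epsilon=C/\sqrt K$ with
\[
C=\max\{1,\ 16L\bar\nu/\sqrt\omega,\ 64\Delta/\beta_\star\}.
\]
If $\beta_\star=0$, take $\epsilon=(1+8\sqrt\Delta)K^{-1/4}$. Since $\beta\ge\beta_\star$, conditions \eqref{eq:gamma} and \eqref{eq:K} hold in both cases for all large $K$. In both cases $(\beta_\star+\epsilon/\omega)^2=\beta_\star^2+O(1/\sqrt K)$. The claims follow from Theorem~\ref{thm:upper} and \eqref{eq:betastar}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sto}]
Use the threshold \eqref{eq:taustar}, so that $\epsilon\le\tau\le(\xi+\epsilon)/\omega$. Replace every sample by the mean of $B=\max\{1,\lceil\sigma^2/(W\epsilon^2)\rceil\}$ independent samples. Assumption~\ref{as:var} then holds with variance $\sigma_B^2\triangleq\sigma^2/B\le W\epsilon^2$.

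If $\lambda=0$, let $E'=E$ and $q=1$. Otherwise let $E'=T_q(E/\lambda)/T_q(1/\lambda)$, where $T_q$ is the Chebyshev polynomial of degree $q$. Multiplication by $E'$ takes $q$ communication rounds, and the rows and columns of $E'$ sum to one. We have $|T_q|\le1$ on $[-1,1]$, and $T_q(s)\ge\frac12(s+\sqrt{s^2-1})^q$ for $s\ge1$. Hence
\[
\|E'-J\|\le2\big(1+\sqrt{1-\lambda}\big)^{-q}\le\frac{\epsilon}{2\sqrt W(\xi+W\epsilon)}\le\frac12
\]
for some $q=O(\ln(W(2+\xi/\epsilon))/\sqrt{1-\lambda})$. Neither the first estimate in \eqref{eq:chi} nor the proof of Theorem~\ref{thm:upper} uses nonnegativity of the mixing matrix, so both apply to $E'$. For $E'$ we get $\chi\le\epsilon/(\xi+W\epsilon)$, and thus $\nu\le\epsilon(1/\omega+1/\sqrt p)$.

The right-hand side of \eqref{eq:gamma} is now at least a positive constant that depends only on $p$ and a lower bound for $\omega$. Take $\gamma L$ equal to this constant. Since $W\sigma_B^2/\epsilon^2\le W^2$ and $\sigma_B^2/\tau^2\le W$, condition \eqref{eq:K} holds for some $K=O(L\Delta/\epsilon^2+W^3)$. Each agent draws $3BK$ samples and communicates $qK$ times. Theorem~\ref{thm:upper} and \eqref{eq:betastar} give the error bound.
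\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:minimax} and Proposition~\ref{prop}}

Fix a unit vector $u\in\R^D$. In all constructions below, agent $w$ has a real label $y_w$ and exact access to
\begin{align}\label{eq:ls}
f_w(x)=\frac1{2L}\|Lx-y_wu\|^2,\qquad\nabla f_w(x)=Lx-y_wu .
\end{align}
Assumptions~\ref{as:lb}, \ref{as:smooth} and~\ref{as:var} then hold. If $\bar y$ is the mean regular label, then $\nabla f(x)=Lx-\bar yu$ and $\|\nabla f_w(x)-\nabla f(x)\|=|y_w-\bar y|$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose disjoint sets $\mathcal S_+,\mathcal S_-,\mathcal C\subseteq\cW$ of sizes $m$, $m$ and $R-m\ge1$. This is possible because $R+m\le W$. Set $y_w=\pm R\mu/m$ on $\mathcal S_\pm$, and $y_w=0$ elsewhere. The two instances share these costs and have regular sets $\cR_\pm=\mathcal C\cup\mathcal S_\pm$, so that $\bar y=\pm\mu$.

For a regular agent, $|y_w-\bar y|$ equals $\mu$ or $(R-m)\mu/m$, and both are at most $\xi$. For a poisoned agent, it equals $\mu$ or $(R+m)\mu/m$, and both are at most $A$. Thus Assumptions~\ref{as:het} and~\ref{as:dist} hold in both instances.

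Each agent has the same cost in the two instances, so an algorithm produces the same models when it uses the same randomness. Any $w\in\mathcal C$ is regular in both, and
\[
\|Lx_w^k-\mu u\|^2+\|Lx_w^k+\mu u\|^2=2L^2\|x_w^k\|^2+2\mu^2\ge2\mu^2 .
\]
Averaging over $k$ gives $\Err_K^++\Err_K^-\ge2\mu^2$. If a level $e$ is achievable, then for large $K$ the events $\{\Err_K^\pm\le e\}$ both have probability at least $\frac23$. They therefore intersect, and $e\ge\mu^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
We begin with the lower bounds. There is nothing to prove for $\delta=0$. If $0<\delta<\frac12$, then $m=P$, and $\mu^2$ is the right-hand side of \eqref{eq:minimax}. If $\delta\ge\frac12$ and $R\ge2$, then $m=R-1$, so $\frac m{R+m}\ge\frac13$ and $\frac m{R-m}\ge1$. Thus $\mu\ge\min\{A/3,\xi\}$. Theorem~\ref{thm:lower} gives both lower bounds.

For $\delta<\frac12$, apply Theorem~\ref{thm:upper} with $p=\frac13$, the threshold \eqref{eq:taustar} and a fixed step size satisfying \eqref{eq:gamma}. By \eqref{eq:betastar}, the level $(\beta_\star+\epsilon/\omega)^2$ is achievable for every $\epsilon>0$. Hence $\Err^\star\le\beta_\star^2$.

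It remains to show that $\Err^\star\le\min\{\xi,\delta A\}^2$ for every $\delta$. We use the standard bound for inexact gradient descent. If $x^{k+1}=x^k-\frac1L(\nabla f(x^k)+e^k)$, smoothness gives $f(x^{k+1})\le f(x^k)-\frac1{2L}(\|\nabla f(x^k)\|^2-\|e^k\|^2)$. Summing over $k$ yields
\begin{align}\label{eq:inexact}
\|\nabla f(x)\|_K^2\le\|e\|_K^2+2L\Delta/K .
\end{align}
Let each agent compute a minibatch gradient of size $B$ per iteration. By Markov's inequality, with probability at least $\frac23$, the noise sequences of all agents have $\|\cdot\|_K$-norm at most $\varsigma\triangleq\sigma\sqrt{3W/B}$.

If each agent descends along its own minibatch gradient, then \eqref{eq:inexact} holds at each regular agent with $\|e\|_K\le\xi+\varsigma$. Alternatively, the agents can keep a common model, relay all minibatch gradients through the graph, and descend along their mean. Since
\[
\frac1W\sum_{w\in\cW}\nabla f_w-\nabla f=\frac1W\sum_{w\in\cP}(\nabla f_w-\nabla f),
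\]
\eqref{eq:inexact} then holds with $\|e\|_K\le\delta A+\varsigma$. Taking $B$ and $K$ large proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
(a) Fix $\epsilon>0$ and $\tau=\max\{\xi,A\}+\delta A+\epsilon$. Since $\beta\le\delta A$, \eqref{eq:tau} holds and $\tau\ge A+\beta+\epsilon$. Conditions \eqref{eq:gamma} and \eqref{eq:K} hold for large $K$. By Theorem~\ref{thm:upper}(iii), Algorithm~\ref{alg} then coincides with the weighted mean without budgets. By (ii), $\limsup_K\Err_K\le(\delta A+\epsilon)^2$, and $\epsilon$ is arbitrary.

For the converse, use \eqref{eq:ls} with $y_w=0$ on $\cR$, $y_w=A$ on $\cP$ and $x^0=0$. This instance is admissible for every $\xi\ge0$. The network average obeys $z^{k+1}=(1-\gamma L)z^k+\gamma\delta Au$, so
\[
\nabla f(z^k)=\delta A\big(1-(1-\gamma L)^k\big)u .
\]
For large $K$, we have $\frac1K\sum_k(1-\gamma L)^{2k}\le1/(K\gamma L)$, which tends to $0$. Hence $\|\nabla f(z)\|_K\to\delta A$. Lemma~\ref{lem:cons} gives $\|x_w-z\|_K\le2\gamma\chi\tau\to0$, and therefore $\Err_K\to\delta^2A^2$.

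(b) Use \eqref{eq:ls} with label $RA/P$ on a set $\mathcal S$ of $P$ agents, and label $0$ elsewhere. In the first instance the poisoned set is $\mathcal S$. The regular costs are then identical, and $\nabla f(x)=Lx$. In the second instance the poisoned set consists of $P$ agents outside $\mathcal S$. Then $\bar y=A$, the disturbance is $A$, and $\nabla f(x)=Lx-Au$.

The algorithm runs identically on the two instances. Since $2P<W$, some agent $w$ is regular in both. The first instance forces $\|Lx_w\|_K\to0$ in probability. Hence $\|Lx_w-Au\|_K\to A$ in probability, which proves the claim for the second instance.
\end{proof}

\end{document}
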